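\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\pos}{pos}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fl}{\mathrm{Fl}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cl}{\mathfrak{c}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Let}{\coloneqq}

\title[Schubert calculus for least squares dictionaries]{A Schubert Calculus for Least Squares Dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

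\begin{abstract}
Sheriff and Chatterjee found the least mean square cost of representing a random vector by a dictionary with prescribed lengths. It is the value of a quadratic program in which the eigenvalues of the covariance are listed in decreasing order. We ask what the same program computes when they are listed in any other order. Each of the \(n!\) values turns out to be the best cost that a continuously varying dictionary can guarantee on a Schubert variety of covariances. We deduce the best guarantee of \(m\) continuous design rules on the covariances with any given spectrum: it is a max--min of these values over the nonzero products of \(m\) Schubert classes. The formula holds without restriction for complex vectors. For real vectors it holds if \(m\le2\), if \(n\le 3\), or if the dictionary is sufficiently redundant, and in general we obtain two-sided bounds. An explicit algorithm approaches the stated values.
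\end{abstract}

\maketitle

\section{Introduction}

A planar example shows the phenomenon studied here. A centered random vector has variance \(4\) along \(u(\theta)=(\cos\theta,\sin\theta)^\top\) and variance \(1\) along the perpendicular principal axis. It is to be represented by vectors \(d_1,d_2\) of lengths \(2\) and \(1\). The best choice puts the long vector on the major axis and the short one on the minor axis, and the mean square of the coefficients is then \(\frac44+\frac11=2\). Now let the dictionary depend continuously on the covariance. As \(\theta\) runs from \(0\) to \(\pi\), the covariance and the dictionary return to their initial values, whereas \(u(\theta)\) changes sign. Hence \(d_1\perp u(\theta)\) for some \(\theta\), and there the cost is at least \(\frac14+\frac41=\frac{17}4\). A fixed orthogonal dictionary never costs more than this. So the best continuous guarantee is given by the formula for the optimum, with the two variances exchanged.

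Sheriff and Chatterjee solved the problem for a single covariance, first for unit vectors \cite{SC16} and then for arbitrary lengths \cite{SC17}. Their motivation is the design of linear control systems, in which the dictionary models the directions of actuation and the cost is the expected control energy. If the statistics of the targets drift, such directions should be retuned without jumps, or at least by switching among a few continuous schedules. Continuity is raised in \cite{SC17}, and \cite[Proposition 2.7]{SC17} establishes it for the \emph{cost}. The example shows that it can fail for every choice of the optimal \emph{dictionary}.

The solution in \cite{SC17} rests on a quadratic program that makes sense for any ordering of the eigenvalues, although only the decreasing one is used there. Our question is what the other orderings mean. We show that they are the exact costs imposed by continuity, and that the Schubert calculus decides which of them is incurred.

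Several earlier works are close to this question. Chen and Li \cite{CL} prove that the set of matrices with a given diagonal and spectrum varies continuously with the spectrum. Mootoo and Skoufranis \cite{MS} ask for a continuous Schur--Horn theorem, and Tam \cite{Tam} studies the lifting of paths under the Schur--Horn map. Topological conditions for the existence of continuous fields of tight frames appear in \cite{FHM,BNS,BKNS}. These works concern the existence of continuous choices, whereas we compute the best achievable cost. Counting continuous branches by means of cup products goes back to Schwarz \cite{Sch} and, for algorithms, to Smale \cite{Sm}. The form of our answer recalls the solution of Horn's problem \cite{F00}, which is also indexed by nonzero products of Schubert classes.

Our contributions are as follows.
\begin{itemize}
\item We identify the value of the quadratic program for each ordering as a minimax cost. In particular, on all covariances with a given spectrum, continuity reverses the order of the eigenvalues.
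\item Over \(\C\) we find the best guarantee of \(m\) continuous rules for every \(m\), every spectrum and all lengths.
\item Over \(\R\) we prove the same formula for \(m\le 2\), for \(n\le3\), and for all \(m\) when the dictionary is sufficiently redundant. In the last case it reduces to an optimization over set partitions. In the remaining real cases we give bounds only, and we show that the two fields can have different answers.
\item We give an algorithm that comes arbitrarily close to these values.
\end{itemize}

Section \ref{s:main} contains the problem, the results and two examples. Section \ref{s:tools} collects the tools. The main results are proved in Section \ref{s:proofs} and the auxiliary ones in Section \ref{s:aux}.

\subsection*{Notations}
The field \(\F\) is \(\R\) or \(\C\), and over \(\R\) ``unitary'' means orthogonal. We write \(M\succ0\) for a positive definite matrix and \(\norm{\cdot}_1\) for the sum of the singular values. A permutation \(w\in S_n\) is written as the word \(w(1)\cdots w(n)\). Its number of inversions is \(\ell(w)\), the reversed word is \(\bar w\), and \(w_0\Let n\cdots21\). The Bruhat order \(\le\) is generated by the exchanges of two letters that increase \(\ell\).

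A flag \(E\) is a chain of subspaces \(E_1\subset\dots\subset E_n=\F^n\) with \(\dim E_i=i\), and \(\Fl\) is the manifold of flags. A basis \((g_i)\), or the matrix with these columns, is \emph{adapted} to \(E\) if \(E_i=\Span(g_1,\dots,g_i)\) for all \(i\). The standard basis is adapted to the flag \(E^0\).

\section{The continuous dictionary problem and its solution}\label{s:main}

Fix \(K\ge n\ge2\) and \(\alpha_1\ge\dots\ge\alpha_K>0\). Put
\[
A_j\Let\alpha_1+\dots+\alpha_j,\qquad \alpha_i'\Let\alpha_i\quad(i<n),\qquad \alpha_n'\Let\alpha_n+\dots+\alpha_K .
\]
A \emph{dictionary} is a matrix \(D=(d_1\ \cdots\ d_K)\in\F^{n\times K}\) of rank \(n\) with \(\norm{d_i}^2=\alpha_i\). A random vector with covariance \(\Sigma\succ0\) is best represented by subtracting its mean and applying the pseudo-inverse of \(D\); see \cite{SC17}. The expected squared norm of the coefficients is then
\[
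C(D,\Sigma)\Let\tr\bigl(\Sigma(DD^*)^{-1}\bigr).
\]
Let \(\sigma=\sigma(\Sigma)\) be the list \(\sigma_1\ge\dots\ge\sigma_n>0\) of eigenvalues. For \(w\in S_n\) define
\begin{equation}\label{e:J}
J_w=J_w(\sigma)\Let\max_{0\le x_1\le\dots\le x_n}\ \sum_{i=1}^n\Bigl(2\sqrt{\sigma_{w(i)}}\,x_i-\alpha_i'x_i^2\Bigr).
\end{equation}
In this notation, \cite[Theorem 2.1]{SC17} says that \(\min_DC(D,\Sigma)=J_{\id}(\sigma)\).

A \emph{rule} is a continuous map from the positive definite matrices to the dictionaries. Given \(m\) rules, we use the cheapest one at each covariance. The problem is to compute
\begin{equation}\label{e:p}
p_m(\sigma)\Let\inf_{\text{rules }D^1,\dots,D^m}\ \max_{\sigma(\Sigma)=\sigma}\ \min_{1\le a\le m}C\bigl(D^a(\Sigma),\Sigma\bigr).
\end{equation}
The dictionary vectors are labelled. Asking only that the lines they span vary continuously would give the same problem, because line bundles over the convex set of covariances are trivial.

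We parametrize the covariances with spectrum \(\sigma\) by flags. For \(F\in\Fl\), take an orthonormal basis with \(F_{n+1-p}=\Span(u_p,\dots,u_n)\) for all \(p\), and put
\[
\Sigma(F)\Let\sum_{p=1}^n\sigma_pu_pu_p^* .
\]
Thus \(F_k\) is spanned by the \(k\) least important principal directions. By Gaussian elimination, any other flag \(E\) has an adapted basis of the form
\begin{equation}\label{e:pos}
g_i=u_{w(i)}+\sum_{p>w(i)}c_{ip}u_p,\qquad i=1,\dots,n,
\end{equation}
for a unique permutation \(w\eqqcolon\pos(F,E)\). The \emph{Schubert variety}
\[
X_w(E)\Let\{F\in\Fl\mid\pos(F,E)\ge w\}
\]
has codimension \(\ell(w)\) over \(\F\). For \(\F=\C\) its cohomology class \(\cl_w\in H^{2\ell(w)}(\Fl;\Z)\) does not depend on \(E\). In the labelling of \cite[Chapter 10]{F97}, this is the Schubert class of \(w_0w^{-1}w_0\).

We treat one rule in Step I and several rules in Step II.

\subsection{Step I: one rule}

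\begin{theorem}\label{t:one}
Let \(\F=\R\) or \(\C\).
\begin{enumerate}
\item For every spectrum \(\sigma\) and every \(w\in S_n\),
\[
\inf_{\text{rules }D}\ \max_{F\in X_{\bar w}(E^0)}C\bigl(D(\Sigma(F)),\Sigma(F)\bigr)=J_w(\sigma).
\]
In particular, \(p_1(\sigma)=J_{w_0}(\sigma)\).
\item For every \(\epsilon>0\) there is a single rule with \(C(D(\Sigma),\Sigma)\le(1+\epsilon)J_{w_0}(\sigma(\Sigma))\) for all \(\Sigma\succ0\).
\end{enumerate}
\end{theorem}

The variety in (1) expresses prior information about the principal directions. Complete information gives \(J_{\id}\), and no information gives \(J_{w_0}\). If one knows only that \(u_1\) is orthogonal to the first coordinate axis, then the relevant word is \(w=n\cdots312\).

\begin{corollary}\label{c:free}
We have \(p_1(\sigma)=J_{\id}(\sigma)\) if and only if \(\sigma_1=\sigma_n\) or
\[
\frac{\sqrt{\sigma_n}}{\sqrt{\sigma_1}+\dots+\sqrt{\sigma_n}}\ge\frac{\alpha_1}{A_K}.
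\]
\end{corollary}

\subsection{Step II: several rules}
Define
\begin{equation}\label{e:Gamma}
\Gamma_m(\sigma)\Let\max\Bigl\{\min_{1\le a\le m}J_{w_a}(\sigma)\Bigm| w_1,\dots,w_m\in S_n,\ \ \cl_{w_1}\cdots\cl_{w_m}\ne0\Bigr\}.
\end{equation}
Let \(\Gamma_m^{\rm odd}(\sigma)\) be the same maximum, taken over the products that are nonzero modulo \(2\).

\begin{theorem}\label{t:many}
Let \(m\ge1\).
\begin{enumerate}
\item If \(\F=\C\), then \(p_m(\sigma)=\Gamma_m(\sigma)\) for every \(\sigma\).
\item If \(\F=\R\), then \(\Gamma_m^{\rm odd}(\sigma)\le p_m(\sigma)\le\Gamma_m(\sigma)\) for every \(\sigma\).
\item Over either field, let \(\mathcal K\) be a compact set of positive definite matrices and let \(\epsilon>0\). With generic flags and all sufficiently large \(N\), the rules of Algorithm \ref{a:main} satisfy
\[
\min_aC(D^a(\Sigma),\Sigma)\le(1+\epsilon)^2\,\Gamma_m(\sigma(\Sigma))\qquad\text{for all }\Sigma\in\mathcal K.
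\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c:two}
The following hold over either field.
\begin{enumerate}
\item \(p_2(\sigma)=\max_{w\in S_n}\min\{J_w(\sigma),J_{\bar w}(\sigma)\}\).
\item If \(n\le3\), then \(p_m(\sigma)=\Gamma_m(\sigma)\) for all \(m\).
\item If \(m>\binom n2\), then \(p_m(\sigma)=J_{\id}(\sigma)\). If the eigenvalues are distinct and the maximizer in \eqref{e:J} for \(w=\id\) is strictly increasing, then no smaller \(m\) has this property.
\end{enumerate}
\end{corollary}

For redundant dictionaries the real problem has a complete answer, whose statement needs no cohomology. For \(I\subset\{2,\dots,n\}\), let \(w_I\) be the word that lists \(I\) in decreasing order and then the other letters in increasing order. It assigns the \(|I|\) longest vectors to the principal directions in \(I\), in the worst order.

\begin{theorem}\label{t:red}
Suppose that
\begin{equation}\label{e:red}
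(n-k+1)A_k\le A_K\qquad\text{for }k=1,\dots,n-1 .
\end{equation}
Then, over either field and for all \(m\) and \(\sigma\),
\begin{equation}\label{e:part}
p_m(\sigma)=\Gamma_m(\sigma)=\max_{I_1\sqcup\dots\sqcup I_m=\{2,\dots,n\}}\ \min_{1\le a\le m}J_{w_{I_a}}(\sigma),
\end{equation}
where empty parts are allowed.
\end{theorem}

For unit vectors, \eqref{e:red} reads \(K\ge\lfloor(n+1)^2/4\rfloor\). In \eqref{e:part} an adversary divides the \(n-1\) minor principal directions among the rules, so as to do the most harm to the rule that is harmed least.

To describe the algorithm, let
\[
\M\Let\Bigl\{M\succ0\Bigm|\tr M=A_K,\ \ \sum_{i\le j}M_{ii}\ge A_j\ \text{ for }j=1,\dots,n-1\Bigr\},
\]
and let \(\M^\circ\) be the subset on which all \(n-1\) inequalities are strict. Both sets are convex. Fix \(M_0\in\M^\circ\), for instance \(\diag(\alpha_1+\alpha_n'/2,\alpha_2,\dots,\alpha_{n-1},\alpha_n'/2)\).

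\begin{algo}\label{a:main}
Fix \(\epsilon>0\), an integer \(N\ge0\), and matrices \(G^1,\dots,G^m\) adapted to flags \(E^1,\dots,E^m\). Given \(\Sigma\succ0\), do the following for each \(a\).
\begin{enumerate}
\item Apply the Gram--Schmidt process to \(\Sigma^{N/2}G^a\) to obtain a unitary matrix \(Q\).
\item Solve the convex problem of minimizing \(\tr(Q^*\Sigma QM^{-1})\) over \(M\in\M\).
\item Output \(D^a(\Sigma)\Let Q\,\Psi\bigl((M+\epsilon M_0)/(1+\epsilon)\bigr)\), where \(\Psi\) is the decomposition of Lemma \ref{l:dec}.
\end{enumerate}
\end{algo}

\begin{remark}
The lower bounds apply to any design procedure that is continuous in \(\Sigma\), such as a fixed number of continuous descent steps from each of \(m\) initial dictionaries. Their proofs also cover rules that are defined only on open sets. We do not claim that the infimum in \eqref{e:p} is attained, and we give no estimate of \(N\).
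\end{remark}

\subsection{An example in \(\R^3\)}
Take the data of \cite[Section 2.4]{SC17}, namely \(\alpha=(8,4,2,1)\) and \(\sigma=(0.56,\,0.3,\,0.141)\). To three decimals, the six values are
\[
\begin{array}{c|cccccc}
w&123&132&213&312&231&321\\\hline
J_w&0.192&0.205&0.218&0.258&0.259&0.279
\end{array}
\]
We have \(\cl_{213}^2\cl_{132}\ne0\) and \(\cl_{213}^3=0\), and products of total length greater than \(3\) vanish. Hence \(p_1,p_2,p_3,p_4\) are approximately \(0.279\), \(0.218\), \(0.205\) and \(0.192\). Four rules are needed to approach the unconstrained optimum.

\subsection{An example in which the field matters}
Let \(n=K=m=4\), \(\alpha=(2,2,1,1)\) and \(\sigma=(4,4,1,1)\). Then \(J_{1324}=27/4\), while \(J_w=J_{\id}=6\) whenever \(\{w(1),w(2)\}=\{1,2\}\). The latter condition holds for \(w=\pos(F,E)\) exactly when \(F_2\cap E_2=0\), and the remaining flags \(F\) form \(X_{1324}(E)\).

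View \(E_2\) and \(F_2\) as lines in projective \(3\)-space. Four generic complex lines have a common transversal. So \(\cl_{1324}^4\ne0\), and \(p_4\ge27/4\) over \(\C\).

Over \(\R\), take three lines of one ruling of the quadric \(y_1^2+y_2^2=y_3^2+y_4^2\), together with the line \(y_1=y_2=0\). A transversal of the first three lies in the quadric, and the fourth has no real point on the quadric. Thus there is no real common transversal, and Lemma \ref{l:upper} below gives \(p_4=6\).

\section{Mathematical tools and auxiliary results}\label{s:tools}

\subsection{The quadratic program}
We use \cite[Lemma 3.7]{SC17} and its proof, which allow the eigenvalues to be in any order. They give
\begin{equation}\label{e:primal}
J_w=\min\Bigl\{\sum_{i=1}^n\frac{\sigma_{w(i)}}{\lambda_i}\Bigm|\diag(\lambda_1,\dots,\lambda_n)\in\M\Bigr\}.
\end{equation}
Moreover, the maximizer \(x\) in \eqref{e:J} is unique and positive, the minimizer in \eqref{e:primal} is \(\lambda_i=\sqrt{\sigma_{w(i)}}/x_i\), and
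\begin{equation}\label{e:slack}
x_k<x_{k+1}\quad\Longrightarrow\quad\lambda_1+\dots+\lambda_k=A_k .
\end{equation}
If \(i<j\) and \(w(i)<w(j)\), exchanging these two letters adds
\(2(\sqrt{\sigma_{w(i)}}-\sqrt{\sigma_{w(j)}})(x_j-x_i)\ge0\) to the objective in \eqref{e:J}. Therefore
\begin{equation}\label{e:bruhat}
v\le w\quad\Longrightarrow\quad J_v\le J_w .
\end{equation}

\subsection{Schubert classes}
We need the following classical facts; see \cite[Chapter 10]{F97} and \cite[Section 1]{Br}.
\begin{itemize}
\item[(S1)] The \(\cl_w\) form a basis of the integral cohomology of the complex flag manifold. Those with \(\ell(w)=1\) generate it as a ring, and \(\cl_{w_0}\) is the class of a point. We have \(\cl_w\cl_{\bar w}=\cl_{w_0}\), and \(\cl_v\cl_{\bar w}\ne0\) if and only if \(v\le w\).
\item[(S2)] By Kleiman's theorem \cite{Kl}, the following hold for all tuples \((E^1,\dots,E^m)\) in a nonempty Zariski open set. The complex varieties \(X_{w_a}(E^a)\) have a common point if and only if \(\prod_a\cl_{w_a}\ne0\). If \(\sum_a\ell(w_a)=\binom n2\), then this product is \(\cl_{w_0}\) times the number of common points, and each common point \(F\) has \(\pos(F,E^a)=w_a\) for all \(a\). We call such a tuple \emph{generic} if in addition
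\[
\dim\bigl(E^1_{j_1}+\dots+E^m_{j_m}\bigr)=\min\{n,\,j_1+\dots+j_m\}\quad\text{for all }j_1,\dots,j_m .
\]
Real flags are Zariski dense, so generic tuples of real flags exist.
\item[(S3)] Complex algebraic varieties have fundamental classes in Borel--Moore homology over \(\Z\), and real algebraic sets have them over \(\Z/2\). The classes of the real Schubert varieties form a basis of the cohomology of the real flag manifold over \(\Z/2\), and they multiply as the \(\cl_w\) do modulo \(2\) \cite{BH}.
\end{itemize}
For \(\F=\R\), whenever we restrict \(\cl_w\) to a subset of \(\Fl\), we mean the class of the real variety with coefficients in \(\Z/2\). We also use the usual consequence of the relative cup product:
\begin{itemize}
\item[(S4)] If open sets \(\mathcal U_1,\dots,\mathcal U_m\) cover a space, and a cohomology class \(c_a\) vanishes on \(\mathcal U_a\) for each \(a\), then \(c_1\cdots c_m=0\).
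\end{itemize}

\subsection{The cost of a flag}
For a flag \(E\) with adapted unitary matrix \(Q\), put
\begin{equation}\label{e:Phi}
\Phi(\Sigma,E)\Let\min_{M\in\M}\tr(Q^*\Sigma QM^{-1}).
\end{equation}
The choice of \(Q\) is immaterial, since conjugation by a diagonal unitary matrix preserves \(\M\). This one function yields both the lower and the upper bounds.

\begin{lemma}\label{l:dual}
The minimizer in \eqref{e:Phi} exists, is unique, and depends continuously on \(Q^*\Sigma Q\). With \(X=\diag(x_1,\dots,x_n)\),
\[
\Phi(\Sigma,E)=\max_{0\le x_1\le\dots\le x_n}\Bigl(2\norm{\Sigma^{1/2}QX}_1-\sum_{i=1}^n\alpha_i'x_i^2\Bigr).
\]
\end{lemma}

\begin{lemma}\label{l:flow}
Let \(\Sigma=\Sigma(F)\). The sequence \(\Phi(\Sigma,\Sigma^{N/2}E)\), \(N=0,1,2,\dots\), is non-increasing and converges to \(J_{\pos(F,E)}\).
\end{lemma}

The iteration \(E\mapsto\Sigma^{1/2}E\) is the QR algorithm for \(\Sigma^{1/2}\). That its limit is governed by Schubert cells is classical \cite{SV}. The point of Lemma \ref{l:flow} is that it never increases \(\Phi\).

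\begin{lemma}\label{l:obs}
Let \(\mathcal U\subset\Fl\) be open, and let \(F\mapsto D(F)\) be a continuous map from \(\mathcal U\) to the dictionaries. If \(C(D(F),\Sigma(F))<J_w\) for all \(F\in\mathcal U\), then \(\cl_w\) vanishes on \(\mathcal U\).
\end{lemma}

The topological part of its proof is the standard construction of the class of a degeneracy locus; compare \cite{F92}.

\subsection{A continuous rank-1 decomposition}
By a theorem of Casazza and Leon, restated as \cite[Theorem 3.5]{SC17}, a matrix \(M\succ0\) equals \(DD^*\) for some dictionary exactly when its eigenvalues majorize \(\alpha\). If the diagonal entries take the place of the eigenvalues and the inequalities are strict, the decomposition can be made continuous.

\begin{lemma}\label{l:dec}
There is an explicit continuous map \(\Psi\) from \(\M^\circ\) to the dictionaries such that \(\Psi(M)\Psi(M)^*=M\).
\end{lemma}

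The construction absorbs \(M\) in portions and releases one vector for each portion. This idea is modelled on Gardner's proof of the Russo--Dye theorem \cite{Ga}. The plane rotations in it are of the kind used in \cite{BM} and \cite{SC17}.

\begin{lemma}\label{l:upper}
The outputs of Algorithm \ref{a:main} are rules, and
\begin{equation}\label{e:alg}
C(D^a(\Sigma),\Sigma)\le(1+\epsilon)\,\Phi(\Sigma,\Sigma^{N/2}E^a).
\end{equation}
Let \(c\) be a positive continuous function on a compact set \(\mathcal K\) of positive definite matrices. Suppose that each \(\Sigma\in\mathcal K\) can be written as \(\Sigma(F)\) with \(\min_aJ_{\pos(F,E^a)}(\sigma(\Sigma))\le c(\Sigma)\). Then \(\min_aC(D^a(\Sigma),\Sigma)\le(1+\epsilon)^2c(\Sigma)\) on \(\mathcal K\) for all sufficiently large \(N\).
\end{lemma}

\section{Proofs of the main results}\label{s:proofs}

\subsection{Proof of Theorem \ref{t:one}}
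Suppose that a rule costs less than \(J_w\) everywhere on \(X_{\bar w}(E^0)\). The set \(\mathcal U\) of all flags at which it costs less than \(J_w\) is open, and \(\cl_w\) vanishes on \(\mathcal U\) by Lemma \ref{l:obs}. The class \(\cl_{\bar w}\) vanishes on the complement of \(X_{\bar w}(E^0)\). These two open sets cover \(\Fl\), so (S4) gives \(\cl_w\cl_{\bar w}=0\), modulo \(2\) if \(\F=\R\). This contradicts (S1).

For the opposite inequality, choose \(E\) so that \((E,E^0)\) is generic; any generic pair can be moved to one of this form by a linear map. Let \(F\in X_{\bar w}(E^0)\) and \(v=\pos(F,E)\). Then \(\cl_v\cl_{\bar w}\ne0\) by (S2). Hence \(v\le w\), and \(J_v\le J_w\) by \eqref{e:bruhat}. Lemma \ref{l:upper}, with \(m=1\) and \(c=J_w\), now proves the equality in (1). For \(w=w_0\) the variety is all of \(\Fl\), which gives the value of \(p_1\).

For (2), take \(N=0\). The singular values of a product are weakly majorized by the products of the ordered singular values \cite[Chapter IV]{Bh}. Thus
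\[
\norm{\Sigma^{1/2}QX}_1\le\sum_i\sqrt{\sigma_{n+1-i}}\,x_i .
\]
Lemma \ref{l:dual} gives \(\Phi(\Sigma,E)\le J_{w_0}(\sigma(\Sigma))\) for every \(\Sigma\), and \eqref{e:alg} completes the proof. \qed

\subsection{Proof of Corollary \ref{c:free}}
Put \(\xi\Let\sum_i\sqrt{\sigma_i}/A_K\). Suppose that \(J_{w_0}=J_{\id}\) and \(\sigma_1>\sigma_n\), and let \(x\) be the maximizer for \(\id\). At \(x\), the objective for \(w_0\) exceeds that for \(\id\) by
\[
\sum_i\bigl(\sqrt{\sigma_i}-\sqrt{\sigma_{n+1-i}}\bigr)(x_{n+1-i}-x_i).
\]
Every term is nonnegative and the sum must be zero. So \(x_1=x_n\), and optimality forces \(x=(\xi,\dots,\xi)\). This point also maximizes the objective for \(w_0\). Since \(x_1\) may be decreased, the derivative \(2\sqrt{\sigma_n}-2\alpha_1\xi\) is nonnegative. This is the stated inequality.

Conversely, suppose that \(\sqrt{\sigma_n}\ge\alpha_1\xi\). The numbers \(\lambda_i=\sqrt{\sigma_{n+1-i}}/\xi\) are at least \(\alpha_1\) and sum to \(A_K\), so they are feasible in \eqref{e:primal}. Hence \(J_{w_0}\le\xi^2A_K\). Taking \(x=(\xi,\dots,\xi)\) in \eqref{e:J} gives \(\xi^2A_K\le J_{\id}\), and equality follows from \eqref{e:bruhat}. The case \(\sigma_1=\sigma_n\) is trivial. \qed

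\subsection{Proof of Theorem \ref{t:many}}
Let \(\prod_a\cl_{w_a}\ne0\), modulo \(2\) if \(\F=\R\), and let \(D^1,\dots,D^m\) be rules. By Lemma \ref{l:obs}, the class \(\cl_{w_a}\) vanishes on the open set
\[
\mathcal U_a\Let\bigl\{F\mid C\bigl(D^a(\Sigma(F)),\Sigma(F)\bigr)<J_{w_a}\bigr\}.
\]
By (S4), some flag lies in none of these sets. At the corresponding covariance, every rule costs at least \(\min_aJ_{w_a}\). This proves the lower bounds in (1) and (2).

Now let \((E^1,\dots,E^m)\) be generic, and real if \(\F=\R\). Given \(F\), put \(w_a=\pos(F,E^a)\). The varieties \(X_{w_a}(E^a)\) have the common point \(F\), so \(\prod_a\cl_{w_a}\ne0\) by (S2). Therefore \(\min_aJ_{w_a}\le\Gamma_m\). Each \(J_w\) is continuous in \(\sigma\), and hence so is \(\Gamma_m\). Lemma \ref{l:upper} with \(c(\Sigma)=\Gamma_m(\sigma(\Sigma))\) gives (3). The upper bounds follow on taking \(\mathcal K=\{\Sigma\mid\sigma(\Sigma)=\sigma\}\) and letting \(\epsilon\to0\). \qed

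\subsection{Proof of Corollary \ref{c:two}}
(1) By (S1) and \eqref{e:bruhat}, the maximum defining \(\Gamma_2\) is attained at a pair \((w,\bar w)\). The product for this pair is \(\cl_{w_0}\), so \(\Gamma_2^{\rm odd}=\Gamma_2\).

(2) For \(n\le3\), every product of Schubert classes is a sum of distinct Schubert classes. Indeed, for \(n=3\) the squares of the two classes of length one are the two classes of length two, and their product is the sum of these; the rest follows from (S1). Hence \(\Gamma_m^{\rm odd}=\Gamma_m\).

(3) A nonzero product has \(\sum_a\ell(w_a)\le\binom n2\). If \(m>\binom n2\), some \(w_a\) must be \(\id\), and so \(\Gamma_m^{\rm odd}=\Gamma_m=J_{\id}\). Under the additional hypotheses, the strict rearrangement inequality, applied at the maximizer for \(\id\), gives \(J_w>J_{\id}\) for every \(w\ne\id\). The classes of length one generate the cohomology ring, so some product of \(\binom n2\) of them is an odd multiple of \(\cl_{w_0}\). Its subproducts show that \(\Gamma_m^{\rm odd}>J_{\id}\) for all \(m\le\binom n2\). \qed

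\subsection{Proof of Theorem \ref{t:red}}
Write \(\Pi\) for the right-hand side of \eqref{e:part}. By Theorem \ref{t:many}, it suffices to prove \(\Gamma_m\le\Pi\le\Gamma_m^{\rm odd}\). Fix a generic tuple of complex flags \((E^a)\).

\smallskip\noindent\emph{The inequality \(\Pi\le\Gamma_m^{\rm odd}\).}
We show that \(\prod_a\cl_{w_{I_a}}=\cl_{w_0}\) for every partition. Since \(\ell(w_I)=\sum_{p\in I}(p-1)\), the lengths add up to \(\binom n2\). So by (S2) we must show that the varieties have exactly one common point.

Let \(k(a,p)\) be the number of elements of \(I_a\) that are at least \(p\). If \(\pos(F,E^a)=w_{I_a}\) for all \(a\), then \eqref{e:pos} gives
\[
F_{n+1-p}\supset\sum_aE^a_{k(a,p)},\qquad p=2,\dots,n .
\]
By genericity the sum is direct and has dimension \(n+1-p\). Thus there is at most one common point. Conversely, define \(F\) by equality in these inclusions. The first \(|I_a|\) letters of \(\pos(F,E^a)\) are then those of \(w_{I_a}\). The other letters of \(w_{I_a}\) are increasing, so \(\pos(F,E^a)\ge w_{I_a}\), and \(F\) is a common point.

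\smallskip\noindent\emph{The maximizer is constant from the letter \(1\) on.}
Let \(w(j+1)=1\), and let \(x\) and \(\lambda\) be the optimizers for \(J_w\). We claim that \(x_{j+1}=\dots=x_n\). Otherwise \(x_k<x_{k+1}\) for some \(k\ge j+1\), and \(\lambda_1+\dots+\lambda_k=A_k\) by \eqref{e:slack}. For \(i>k\) we then have
\[
\lambda_i=\frac{\sqrt{\sigma_{w(i)}}}{x_i}<\frac{\sqrt{\sigma_1}}{x_{j+1}}=\lambda_{j+1}\le A_k .
\]
Summation gives \(A_K<(n-k+1)A_k\), contrary to \eqref{e:red}.

\smallskip\noindent\emph{The inequality \(\Gamma_m\le\Pi\).}
Let \(\prod_a\cl_{w_a}\ne0\), and let \(F\) be a common point of the \(X_{w_a}(E^a)\). By \eqref{e:bruhat} we may replace \(w_a\) by \(\pos(F,E^a)\). Define \(j_a\) by \(w_a(j_a+1)=1\), and let \((g_i^a)_i\) be a basis adapted to \(E^a\) as in \eqref{e:pos}.

All the spaces \(E^a_{j_a}\) lie in the hyperplane \(F_{n-1}\). By genericity, the vectors \(g^a_i\) with \(a\le m\) and \(i\le j_a\) are therefore linearly independent. Their coordinate matrix in the basis \(u_2,\dots,u_n\) has a nonzero maximal minor. A nonzero term in the expansion of this minor gives \emph{distinct} indices \(p(a,i)\in\{2,\dots,n\}\) with \(p(a,i)\ge w_a(i)\). Choose a partition with \(p(a,i)\in I_a\) for all \(i\le j_a\).

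Fix \(a\), let \(x\) be the maximizer for \(w_a\), and put \(t_i=x_n-x_i\). These numbers are nonnegative and non-increasing, and they vanish for \(i>j_a\) by the preceding step. Hence
\[
\sum_i\sqrt{\sigma_{w_a(i)}}\,t_i\ \ge\ \sum_{i\le j_a}\sqrt{\sigma_{p(a,i)}}\,t_i\ \ge\ \sum_i\sqrt{\sigma_{w_{I_a}(i)}}\,t_i .
\]
The second inequality holds because \(w_{I_a}\) begins with the smallest eigenvalues indexed by \(I_a\), in non-decreasing order. For every permutation \(v\) we have
\[
\sum_i\sqrt{\sigma_{v(i)}}\,x_i=x_n\sum_p\sqrt{\sigma_p}-\sum_i\sqrt{\sigma_{v(i)}}\,t_i .
\]
It follows that \(J_{w_a}\le J_{w_{I_a}}\) for each \(a\), and so \(\min_aJ_{w_a}\le\Pi\). \qed

\section{Proofs of the auxiliary results}\label{s:aux}

\subsection{Proof of Lemma \ref{l:dual}}
Replacing \(\Sigma\) by \(Q^*\Sigma Q\), we may take \(Q=I\). The set \(\M\) is bounded and nonempty, and
\[
\tr(\Sigma M^{-1})\ge\lambda_{\min}(\Sigma)/\lambda_{\min}(M).
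\]
So the minimum is attained, and the minimizers stay in a compact subset of \(\M\) as \(\Sigma\) ranges over a compact set. The second derivative of the objective in a Hermitian direction \(H\ne0\) is \(2\tr(\Sigma M^{-1}HM^{-1}HM^{-1})>0\), which gives uniqueness. Limits of minimizers are minimizers, and continuity follows.

Let \(M\in\M\) and \(0\le x_1\le\dots\le x_n\). The Cauchy--Schwarz inequality for the factorization \(\Sigma^{1/2}X=(\Sigma^{1/2}M^{-1/2})(M^{1/2}X)\) gives
\begin{equation}\label{e:cs}
2\norm{\Sigma^{1/2}X}_1\le\tr(\Sigma M^{-1})+\tr(X^2M).
\end{equation}
Summation by parts gives
\begin{equation}\label{e:abel}
\tr(X^2M)=x_n^2A_K-\sum_{j<n}(x_{j+1}^2-x_j^2)\sum_{i\le j}M_{ii}\le\sum_i\alpha_i'x_i^2 .
\end{equation}
So the maximum in the lemma is at most \(\Phi\).

Now let \(M\) be the minimizer, and let \(P_j\) be the projection onto the first \(j\) coordinates. Apart from the open condition \(M\succ0\), the constraints are affine. The KKT conditions therefore hold:
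\[
M^{-1}\Sigma M^{-1}=\eta I-\sum_{j<n}\gamma_jP_j,\qquad \gamma_j\ge0,
\]
with \(\gamma_j=0\) whenever the \(j\)th inequality is strict. This positive definite matrix is diagonal with non-decreasing entries; call it \(X^2\). Then \(\gamma_j=x_{j+1}^2-x_j^2\), so \eqref{e:abel} is an equality. Also \(X\Sigma X=(XMX)^2\), whence
\[
\norm{\Sigma^{1/2}X}_1=\tr(X^2M)=\tr(\Sigma M^{-1}).
\]
So \eqref{e:cs} is an equality too. \qed

\subsection{Proof of Lemma \ref{l:flow}}
Let \(Q\) be unitary and adapted to \(E\). Factor \(\Sigma^{1/2}Q=Q'R\), with \(Q'\) unitary and \(R\) upper triangular. Then \(Q'\) is adapted to \(\Sigma^{1/2}E\), and \(Q^*\Sigma^{1/2}Q'=R^*\). Hence
\[
\norm{\Sigma^{1/2}QX}_1=\norm{RX}_1,\qquad\norm{\Sigma^{1/2}Q'X}_1=\norm{XR}_1 .
\]
Suppose that \(x_1>0\). For \(j\le k\) we have \((XR)_{jk}=e^{-|\log x_j-\log x_k|}(RX)_{jk}\), and for \(j>k\) both entries vanish. Since \(e^{-|t|}\) is the Fourier transform of the Cauchy density,
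\[
XR=\int_{\R}X^{\mathrm{i}t}\,(RX)\,X^{-\mathrm{i}t}\,\frac{dt}{\pi(1+t^2)} .
\]
This is an average of unitary conjugates of \(RX\), so \(\norm{XR}_1\le\norm{RX}_1\). By continuity the same holds when \(x_1=0\). Lemma \ref{l:dual} now gives \(\Phi(\Sigma,\Sigma^{1/2}E)\le\Phi(\Sigma,E)\), which proves monotonicity.

For the limit, take \(w\) and \(g_i\) as in \eqref{e:pos}. As \(N\to\infty\),
\[
\sigma_{w(i)}^{-N/2}\,\Sigma^{N/2}g_i\longrightarrow h_i\Let u_{w(i)}+\sum_{p>w(i),\ \sigma_p=\sigma_{w(i)}}c_{ip}u_p .
\]
The \(h_i\) are linearly independent, because their leading indices are distinct. So \(\Sigma^{N/2}E\) converges to the flag \(E^\infty\) to which they are adapted. Each \(h_i\) is an eigenvector for \(\sigma_{w(i)}\). The Gram--Schmidt process preserves this property, since different eigenspaces are orthogonal. Thus \(E^\infty\) has an adapted unitary matrix \(Q\) with \(Q^*\Sigma Q=\diag(\sigma_{w(1)},\dots,\sigma_{w(n)})\). By Lemma \ref{l:dual}, \(\Phi\) is continuous and \(\Phi(\Sigma,E^\infty)=J_w\). \qed

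\subsection{Proof of Lemma \ref{l:obs}}
Use coefficients in \(\Z\) if \(\F=\C\) and in \(\Z/2\) if \(\F=\R\). Put \(\mathcal B\Let\Fl\times\F^{n\times n}\) and
\[
Y\Let\bigl\{(F,E,G)\bigm| F\in X_w(E),\ \text{the \(i\)th column of \(G\) lies in \(E_i\) for all \(i\)}\bigr\}.
\]
This algebraic set is a vector bundle of rank \(\binom{n+1}2\) over the variety of pairs \((F,E)\) with \(F\in X_w(E)\). Its dimension over \(\F\) is therefore \(\dim\mathcal B-\ell(w)\), and it has a fundamental class \([Y]\) by (S3). The projection \(\pi\colon Y\to\mathcal B\) that forgets \(E\) is proper. Let \(y\in H^*(\mathcal B)\) be the Poincar\'e dual of \(\pi_*[Y]\). Duality and proper push-forward commute with restriction to open sets, so \(y\) vanishes on \(\mathcal B\setminus\pi(Y)\).

We identify \(y\). Let \(\mathcal N\) be an open ball of invertible matrices around \(I\). For \(G\in\mathcal N\), the only possible flag \(E\) is \(GE^0\). So over \(\Fl\times\mathcal N\) the map \(\pi\) is an isomorphism onto \(\{(F,G)\mid F\in GX_w(E^0)\}\). The automorphism \((F,G)\mapsto(G^{-1}F,G)\) carries this set to \(X_w(E^0)\times\mathcal N\) and fixes \(\Fl\times\{I\}\) pointwise. Hence \(y\) restricts to \(\cl_w\) on \(\Fl\times\{I\}\). Since \(\F^{n\times n}\) is contractible, \(y\) is the pull-back of \(\cl_w\) under \(\mathcal B\to\Fl\).

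Let \(G(F)\) consist of the first \(n\) columns of \(D(F)\). It now suffices to show that the section \(F\mapsto(F,G(F))\) over \(\mathcal U\) avoids \(\pi(Y)\), for then the pull-back of \(y\) by this section is both \(\cl_w|_{\mathcal U}\) and zero.

Suppose that \((F,E,G(F))\in Y\). Write \(D=D(F)\), and let \(Q\) be unitary and adapted to \(E\). The vectors \(d_1,\dots,d_j\) lie in \(E_j\), so the first \(j\) diagonal entries of \(Q^*DD^*Q\) add up to at least \(A_j\). Thus \(Q^*DD^*Q\in\M\). By Lemma \ref{l:flow} and \eqref{e:bruhat},
\[
C(D,\Sigma(F))\ge\Phi(\Sigma(F),E)\ge J_{\pos(F,E)}\ge J_w,
\]
which contradicts the hypothesis. \qed

\subsection{Proof of Lemma \ref{l:dec}}
We first describe the basic step.

\smallskip\noindent\emph{Claim. Let \(p\ge1\) and \(a_1,\dots,a_{p-1}\ge b>0\). Let \(G\in\F^{p\times(p-1)}\) have independent columns \(g_i\) with \(\norm{g_i}^2=a_i\), and let \(B\succ0\) be a \(p\times p\) matrix of trace \(b\). Then there are a matrix \(G'\) with the same properties as \(G\) and a vector \(d\) with \(\norm d^2=b\), both continuous in \((G,B)\), such that}
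\[
G'G'^*+dd^*=GG^*+B .
\]

For \(p=1\) take \(d=\sqrt b\). Otherwise put \(S=GG^*+B\) and \(H=(G^*SG)^{1/2}\). Then \(H^2\succ(G^*G)^2\), so \(H\succ G^*G\) by the operator monotonicity of the square root. The matrix \(W=S^{1/2}GH^{-1}\) has orthonormal columns. There is a unique vector \(\nu\) for which \((W\ \nu)\) is unitary with determinant \(1\). Its entries are conjugated cofactors, so it is continuous in \(W\).

Let \(z_1,\dots,z_{p-1},y_0\) be the columns of \(S^{1/2}(W\ \nu)\). Then \(\sum_iz_iz_i^*+y_0y_0^*=S\). Since \(G^*S^{1/2}W=H\), we have \(g_i^*z_i=H_{ii}>a_i\). By the Cauchy--Schwarz inequality, \(\delta_i\Let\norm{z_i}^2-a_i>0\). Taking traces gives \(\norm{y_0}^2=b-\sum_i\delta_i\).

We now transfer the excesses \(\delta_i\) to the last vector, one at a time. Suppose that \(\norm{y_{i-1}}^2=b-\sum_{l\ge i}\delta_l\). Then \(\eta_i\Let a_i-\norm{y_{i-1}}^2>0\). With \(c_i\Let\operatorname{Re}(z_i^*y_{i-1})\), set
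\[
t_i\Let\frac{c_i+\sqrt{c_i^2+\delta_i\eta_i}}{\eta_i},\qquad
g_i'\Let\frac{z_i+t_iy_{i-1}}{\sqrt{1+t_i^2}},\qquad
y_i\Let\frac{y_{i-1}-t_iz_i}{\sqrt{1+t_i^2}} .
\]
The equation \(\delta_i+2c_it_i-\eta_it_i^2=0\) says that \(\norm{g_i'}^2=a_i\). The rotation preserves the sum of the two rank-1 matrices, so \(\norm{y_i}^2=b-\sum_{l>i}\delta_l\). Finally put \(G'=(g_1'\ \cdots\ g_{p-1}')\) and \(d=y_{p-1}\). The square matrix \((G'\ d)\) is invertible because \(S\succ0\). Every operation was continuous, and the claim follows.

\smallskip
Let \(M\in\M^\circ\). Factor \(M^{1/2}=OR\), with \(O\) unitary and \(R\) upper triangular with positive diagonal. Both factors are continuous in \(M\). We have \(M=ORR^*O^*\), and the \(i\)th column of \(R\) has squared norm \(M_{ii}\). Let \(R_j\) be the leading \(j\times j\) block of \(R\), let \(r_j\) be its last column, and put \(S_j=R_jR_j^*\). Then
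\[
S_j=(S_{j-1}\oplus0)+r_jr_j^*,\qquad\tr S_j>A_j\quad(j<n),\qquad\tr S_n=A_K .
\]

For \(j<n\) we construct invertible matrices \(G_j\in\F^{j\times j}\) with squared column norms \(\alpha_1,\dots,\alpha_j\) and \(S_j\succ G_jG_j^*\). Start with the empty matrix \(G_0\). Given \(G_{j-1}\), append a zero row to obtain \(G\), and put
\[
\Delta_j\Let S_j-GG^*=\bigl((S_{j-1}-G_{j-1}G_{j-1}^*)\oplus0\bigr)+r_jr_j^* .
\]
This matrix is positive definite, because the last entry of \(r_j\) is nonzero. If \(j<n\), then \(\tr\Delta_j>\alpha_j\). Apply the claim with \(B=\alpha_j\Delta_j/\tr\Delta_j\), and put \(G_j=(G'\ d)\). Then
\[
S_j-G_jG_j^*=(1-\alpha_j/\tr\Delta_j)\,\Delta_j\succ0,
\]
as required.

For \(j=n\) we have \(\Delta_n\succ0\) and \(\tr\Delta_n=\alpha_n'\). Apply the claim successively with \(B=\alpha_k\Delta_n/\alpha_n'\) for \(k=n,\dots,K\). Each time, keep \(d\) as the \(k\)th dictionary vector and replace \(G\) by \(G'\). The columns of the final \(G\) are the first \(n-1\) vectors. The resulting dictionary \(D\) satisfies \(DD^*=S_n=RR^*\), and we set \(\Psi(M)\Let OD\). \qed

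\subsection{Proof of Lemma \ref{l:upper}}
The matrix \((M+\epsilon M_0)/(1+\epsilon)\) lies in \(\M^\circ\). So the three steps of the algorithm are well defined and continuous in \(\Sigma\), by Lemmas \ref{l:dual} and \ref{l:dec}. The same matrix dominates \(M/(1+\epsilon)\), which gives \eqref{e:alg}.

The sets
\[
\mathcal V_N\Let\Bigl\{\Sigma\in\mathcal K\Bigm|\min_a\Phi(\Sigma,\Sigma^{N/2}E^a)<(1+\epsilon)\,c(\Sigma)\Bigr\}
\]
are open in \(\mathcal K\). By Lemma \ref{l:flow} and the hypothesis, they increase with \(N\) and their union is \(\mathcal K\). Compactness gives \(\mathcal V_N=\mathcal K\) for all large \(N\), and \eqref{e:alg} finishes the proof. \qed

\end{document}
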